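# Unlabeled Examples Can Reverse the Decisions of the Deformed Graph Laplacian Classifier

Claude

*Autonomous unpublished manuscript*

***Abstract*— Inductive label prediction via the deformed graph Laplacian (LPDGL) adds a local smoothness term to Laplacian regularized least squares (LapRLS). This paper asks what that term does to the classification error as unlabeled examples accumulate. For Matérn kernels on a compact manifold, we find the critical number of labels and compute the limiting error above it, at it, and, for noninteger Sobolev order, below it. With the Laplace kernel on a surface and $n$ examples, LPDGL is Bayes consistent if the number of labels satisfies $l\gg n^{2/3}$. If $1\ll l\ll n^{2/3}$, its error on noise-free labels tends to one, even on data where the error of LapRLS tends to zero. In dimension three, the corresponding limit is an explicit function of the second fundamental form. With the radial basis function (RBF) kernel on an $m$-sphere, the error passes from the Bayes error to one half at $l\asymp(\log n/\log\log n)^m$.**

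***Index Terms*— Classification risk, deformed graph Laplacian, equivalent kernel, local smoothness term, semisupervised learning (SSL), stable law.**

## I. Introduction

Labels are usually the expensive part of a data set, while unlabeled examples can be collected almost without limit. A user of SSL therefore needs to know whether it is safe to keep adding them. Some graph-based methods are known to lose the label information in this limit [3], [4]. We show that a convex SSL method can do worse: it can keep the information and report it with the wrong sign.

### A. Inductive LPDGL

Let $\mathcal M\subset\mathbb R^d$ be a compact $C^\infty$ submanifold of dimension $m$ without boundary, possibly disconnected. The pairs $(x_i,y_i)$, $i\le n$, are i.i.d., with $y_i=\pm1$, and the first $l$ labels are observed. The marginal distribution $\mu$ has a smooth positive density $p$ on $\mathcal M$. The function $\eta(x)=\mathbb E[y\mid x]$ is only assumed measurable.

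The graph has symmetric weights $\omega_{ij}\in[0,1]$, which vanish unless one endpoint is among the $k$ nearest neighbors of the other. Denote its Laplacian by $\mathbf L$, its degree matrix by $\mathbf D=\operatorname{diag}(d_{ii})$, and its volume by $v=\sum_id_{ii}>0$. Let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS) of a Mercer kernel $K$. Gong *et al.* [1] define $f_n$ as the minimizer over $\mathcal H$ of

$$\alpha\|f\|_{\mathcal H}^2+\beta\,\mathbf f^T\mathbf L\mathbf f+\gamma\,\mathbf f^T(\mathbf I-\mathbf D/v)\mathbf f+\sum_{i\le l}(f(x_i)-y_i)^2,\tag{1}$$

where $\mathbf f=(f(x_i))_{i\le n}$. The third term is the local smoothness term. Removing it gives LapRLS [2].

Unless stated otherwise, $K$, $\beta\ge0$ and $\gamma>0$ are fixed, $l=o(n)$, and $k$ is at most a fixed power of $\log n$. The weight $\alpha$ is bounded away from zero and is $o(n)$. In particular, all parameters may be constant, as in [1].

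For a fresh pair $(x,y)$, the classification risk and the Bayes risk are

$$R_n=\tfrac12-\tfrac12\mathbb E[\eta(x)\operatorname{sgn}f_n(x)],\qquad R^*=\tfrac12-\tfrac12\mathbb E|\eta(x)|,\tag{2}$$

where $\operatorname{sgn}0=-1$. We write $\rho=\|x-z\|$, and $\|\cdot\|_2$ is the norm of $L^2(\mu)$. Positive constants $c,C$ do not depend on $n$.

### B. Motivation and Contribution

The local smoothness term was designed to weaken the soft labels of ambiguous examples. Since the numbers $d_{ii}/v$ sum to one, it actually pulls almost every soft label toward zero with the same force. In transduction this cannot reverse the vote of a label, because the matrix to be inverted has an entrywise nonnegative inverse. In an RKHS there is no such guarantee. The generalization bound of [1] concerns the squared loss and does not determine the sign of a small output.

This leaves a basic question: *which classifier does (1) approach when unlabeled examples greatly outnumber labeled ones?* Our answers are as follows.

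1) For a Matérn kernel of Sobolev order $s$, the critical number of labels is $(\gamma n/\alpha)^{m/2s}$. Below it, for noninteger $s$, the risk has a closed-form limit. When $\lfloor s\rfloor$ is odd, this limit exceeds one half for **every** $\eta\not\equiv0$ and equals one for noise-free labels (Theorem 5).
2) For the Laplace kernel on a three-dimensional manifold, the leading effect cancels and extrinsic curvature determines the risk (Theorem 6).
3) For the RBF kernel, which is the kernel analyzed in [1], the risk on spheres tends to one half below a polylogarithmic number of labels, and to $R^*$ above it (Theorem 7).

All results concern the exact minimizer of (1) on the random graph.

## II. Reduction to an Equivalent Kernel

By the representer theorem, we may restrict $K$ and $\mathcal H$ to $\mathcal M$. Put $\lambda=\alpha/(\gamma n)$ and $c_i=1-d_{ii}/v+\gamma^{-1}\mathbf 1_{i\le l}\ge0$. Define

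$$B_0(f,\phi)=\lambda\langle f,\phi\rangle_{\mathcal H}+\int f\phi\,d\mu,$$

$$\mathcal E(f,\phi)=\frac1n\sum_{i\le n}c_if(x_i)\phi(x_i)-\int f\phi\,d\mu+\frac{\beta}{\gamma n}\mathbf f^T\mathbf L\boldsymbol\phi .$$

Both $B_0$ and $B_n=B_0+\mathcal E$ are inner products equivalent to that of $\mathcal H$. Let $G_0$ and $G_n$ be their reproducing kernels. The optimality condition for (1) gives

$$F_n:=\gamma nf_n=\sum_{i\le l}y_iG_n(\cdot,x_i).\tag{3}$$

Define $F_0$ in the same way from $G_0$. Let $\mathcal K$ be the integral operator of $K$ on $L^2(\mu)$. By Mercer's theorem, $G_0$ is the kernel, with respect to $\mu$, of the contraction $\mathcal G=\mathcal K(\mathcal K+\lambda)^{-1}$.

The form $\mathcal E$ is small and local. To state this, fix $\zeta\in(0,1/m)$, let $r=n^{-\zeta}$, and set

$$f^*(x)=\sup_{\|x'-x\|\le2r}|f(x')|,\qquad f^\#(x)=\sup_{\|x'-x\|\le2r}|f(x')-f(x)|.$$

*Lemma 1:* Let $\epsilon=l/n+n^{-c}$ with $c$ small enough. With probability tending to one, all edges have length at most $r$, and all continuous $f,\phi$ satisfy

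$$|\mathcal E(f,\phi)|\le C\int\big[\epsilon f^*\phi^*+k(f^\#\phi^*+f^*\phi^\#)\big]d\mu.\tag{4}$$

*Proof:* The Voronoi cells $V$ of a maximal $r/2$-separated set have diameter at most $r$ and satisfy $n\mu(V)\ge cn^{1-m\zeta}$. By Bernstein's inequality and a union bound, with probability tending to one every cell contains $n\mu(V)(1+O(n^{-c}))$ examples, of which at most $2l\mu(V)+\log^2n$ are labeled. Since $\sum_id_{ii}/v=1$,

$$\frac1n\sum_{x_i\in V}c_i=\mu(V)(1+O(\epsilon)).$$

For $x,x_i\in V$ we have $|(f\phi)(x_i)-(f\phi)(x)|\le(f^\#\phi^*+f^*\phi^\#)(x)$. Averaging over $x\in V$ and summing over cells bounds the difference of the first two terms of $\mathcal E$.

Every cell contains more than $k$ examples, so the $k$ nearest neighbors of $x_i\in V$ lie within distance $r$ of it. The edges to them contribute at most $4kf^\#(x)\phi^*(x)$ to $|\mathbf f^T\mathbf L\boldsymbol\phi|$, for every $x\in V$. Averaging and summing again proves (4). ∎

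We also need the local distribution of the labeled examples. Let $x$ be a Lebesgue point of $\eta$, and let $\ell\to0$ with $lp(x)\ell^m\to\kappa\in(0,\infty)$. On each ball $|u|\le A$, the marked points

$$\big(\ell^{-1}\exp_x^{-1}(x_i),\,y_i\big),\qquad i\le l,\tag{5}$$

converge in total variation to a Poisson process $\{u_i\}$ of intensity $\kappa$ on $\mathbb R^m$, carrying independent signs $Y_i$ of mean $\eta(x)$. Indeed, their number is asymptotically Poisson, and their common density converges in $L^1$. We write

$$S_{x,\kappa}[\varphi]=\sum_iY_i\varphi(u_i).$$

Two classical facts will be used.

**(S1)** An infinitely divisible law with infinite Lévy measure has no atoms [16, Thm. 27.4].

**(S2)** A strictly stable variable $S$ with index $a\in(0,1)$ and skewness $b$ satisfies [17]

$$\mathbb E\operatorname{sgn}S=\Phi_a(b):=\frac{2}{\pi a}\arctan\Big(b\tan\frac{\pi a}2\Big).$$

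Suppose $\varphi\not\equiv0$ is continuous away from the origin and homogeneous of degree $-m/a$. The set $\{\pm\varphi>t\}$ has volume $m^{-1}t^{-a}\int_{S^{m-1}}\varphi_\pm^a$. Hence $S_{x,1}[\varphi]$ is strictly stable, and

$$\mathbb E\operatorname{sgn}S_{x,1}[\varphi]=\Phi_a\big(\eta(x)\chi_a(\varphi)\big),\qquad \chi_a(\varphi)=\frac{\int_{S^{m-1}}|\varphi|^a\operatorname{sgn}\varphi}{\int_{S^{m-1}}|\varphi|^a}.\tag{6}$$

## III. Induction With Matérn Kernels

In this section $K(x,z)=\frac{2^{1-\nu}}{\Gamma(\nu)}(\rho/\sigma)^\nu\mathsf K_\nu(\rho/\sigma)$, where $\nu,\sigma>0$ and $\mathsf K_\nu$ is the modified Bessel function. The case $\nu=1/2$ is the Laplace kernel $e^{-\rho/\sigma}$. As a radial function on $\mathbb R^m$, the kernel has Fourier transform $c_K(\sigma^{-2}+|\xi|^2)^{-s}$, where

$$s=\nu+\frac m2,\qquad c_K=\frac{2^m\pi^{m/2}\Gamma(s)}{\Gamma(\nu)\sigma^{2\nu}}.$$

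Define

$$h=(\lambda/c_K)^{1/2s},\qquad h_x=h\,p(x)^{-1/2s},\qquad g(u)=\frac1{(2\pi)^m}\int_{\mathbb R^m}\frac{e^{iu\cdot\xi}}{1+|\xi|^{2s}}\,d\xi.$$

### A. Equivalent Kernel

Let $\Psi^t$ denote the pseudodifferential operators of order $t$ and type $(1,0)$ on $\mathcal M$. A family is *bounded* in $\Psi^t$ if each seminorm is bounded on it. We use the following standard facts [18]–[20].

**(P1)** Composition adds orders and preserves boundedness. Symbols multiply, and transform under changes of chart, up to remainders bounded one order lower. A bounded family in $\Psi^t$ is uniformly bounded between the Sobolev spaces $H^j$ and $H^{j-t}$.

**(P2)** If $t>-m$, the kernels of a bounded family in $\Psi^t$ are smooth off the diagonal, and their $i$th derivatives there are uniformly $O(\rho^{-m-t-i})$.

**(P3)** The inverse of an invertible classical elliptic operator is classical. For a classical operator, the symbol term of degree $t$ corresponds by Fourier transform to the singular kernel term of degree $-m-t$.

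*Lemma 2:* The operator $\mathcal K$ has an inverse $T$, which is classical of order $2s$ with principal symbol $|\xi|^{2s}/(c_Kp)$. Off the diagonal, its kernel with respect to $\mu$ satisfies

$$-T(x,z)=\frac{c_s\sin\pi s}{c_K\,p(x)^2}\,\rho^{-m-2s}+O(\rho^{1-m-2s}),\tag{7}$$

where $c_s=4^s\pi^{-1-m/2}\Gamma(s+m/2)\Gamma(s+1)>0$.

*Proof:* In a small chart, Taylor's formula gives $\rho^2=(u-u')^T\Sigma(u,u')(u-u')$. Here $\Sigma$ is smooth, positive definite, and equal to the metric tensor on the diagonal. A linear change of variables yields

$$K=\frac{c_K}{(2\pi)^m}\int e^{i(u-u')\cdot\xi}(\det\Sigma)^{-1/2}(\sigma^{-2}+\xi^T\Sigma^{-1}\xi)^{-s}d\xi.$$

This is a classical amplitude, and $K$ is smooth off the diagonal. Thus $\mathcal K$ is classical and elliptic, with principal symbol $c_Kp|\xi|^{-2s}$. It is injective because the Fourier transform of the kernel in $\mathbb R^d$ is positive. Being self-adjoint, it is invertible.

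Away from the origin, the inverse Fourier transform of $|\xi|^{2s}$ is

$$\frac{4^s\Gamma(s+m/2)}{\pi^{m/2}\Gamma(-s)}|u|^{-m-2s}=-c_s\sin(\pi s)|u|^{-m-2s}.$$

Now apply (P3) to the principal term of $T$ and (P2) to the remainder. The second factor $1/p$ in (7) converts volume to $\mu$. ∎

*Lemma 3:* Let $\theta=\min(1,\nu)$. The following hold as $\lambda\to0$.

a) For each $J\ge1$, $i\in\{0,1\}$ and $x\ne z$,
$$\Big|\nabla_x^i\Big[G_0(x,z)-\sum_{j=1}^{J-1}(-\lambda)^jT^j(x,z)\Big]\Big|\le C_J\lambda^J\rho^{-m-2sJ-i},$$
where $T^j(x,z)$ is the kernel of the operator $T^j$.

b) $|G_0|\le Ch^{-m}$, and $|G_0(x,z)-G_0(x',z)|\le Ch^{-m}(\|x-x'\|/h)^\theta$.

c) For each $x$, $p(x)h_x^mG_0(x,\exp_x(h_xu))\to g(u)$ locally uniformly in $u$.

*Proof:* We first show that $\mathcal G=(I+\lambda T)^{-1}$ is bounded in $\Psi^0$. Let

$$q(x,\xi)=\Big(1+\frac{\lambda(1+|\xi|^2)^s}{c_Kp(x)}\Big)^{-1}.$$

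Differentiation gives $|\partial_x^i\partial_\xi^jq|\le C_{ij}(1+|\xi|)^{-|j|}q$. Quantizing $q$ with a fixed partition of unity therefore gives operators $\mathcal Q$ bounded in $\Psi^0$, with $\lambda\mathcal Q$ bounded in $\Psi^{-2s}$. By (P1), $\mathcal R=I-\mathcal Q-T(\lambda\mathcal Q)$ is bounded in $\Psi^{-1}$. For every $M$,

$$\mathcal G=\mathcal Q+\mathcal G\mathcal R=\mathcal Q\sum_{j<M}\mathcal R^j+\mathcal G\mathcal R^M.$$

The contraction $\mathcal G$ commutes with $T$, so it is uniformly bounded on every $H^{2sj}$, $j\in\mathbb Z$. For large $M$, the kernel of $\mathcal G\mathcal R^M$ therefore has any prescribed number of uniformly bounded derivatives. This bounds each $\Psi^0$ seminorm of $\mathcal G$.

Part a) follows from (P2) and the identity $\mathcal G=\sum_{j<J}(-\lambda T)^j+(-\lambda)^JT^J\mathcal G$.

Next, $\lambda\mathcal G=\mathcal K(I-\mathcal G)$ is bounded in $\Psi^{-2s}$, and $\mathcal G-\mathcal Q=\mathcal G\mathcal R$. Thus the symbol $\hat G$ of $\mathcal G$ in a chart satisfies

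$$|\hat G|+|\nabla_x\hat G|\le C(1+h|\xi|)^{-2s},\qquad |\hat G-q|\le C(1+|\xi|)^{-1}(1+h|\xi|)^{-2s}.$$

The increment of $e^{i(x-z)\cdot\xi}\hat G(x,\xi)$ from $x$ to $x'$ is at most $C|x-x'|^\theta(1+|\xi|)^\theta(1+h|\xi|)^{-2s}$. Since $m+\theta<2s$, integration in $\xi$ proves b) near the diagonal. Elsewhere b) follows from a).

Finally, $\int|\hat G-q|\,d\xi=o(h^{-m})$. Replacing $\hat G$ by $q$ in normal coordinates at $x$, and rescaling $\xi$ by $h_x$, proves c). ∎

### B. Robustness to Sampling

Far from the diagonal, $G_0$ is only of order $\lambda$. To control its sign under sampling, we need an error bound that decays as fast as the kernel itself.

*Definition 1 (Envelope):* A function $W(x,z)=w(\rho)>0$, depending on $n$, is an *envelope* if $w$ is nonincreasing, $w(\rho/2)\le Cw(\rho)$, $w(0)\le Cw(h)$, $\int W(x,\cdot)\,d\mu\le C$, and

$$|G_0|\le CW,\qquad |G_0(x,z)-G_0(x',z)|\le C\Big(\frac{\|x-x'\|}h\Big)^\theta W(x,z)\quad\text{for }\|x-x'\|\le h.$$

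Put $W_t=h^{-m}(1+\rho/h)^{-m-t}$. Then $W_{2s}$ is an envelope: use Lemma 3b) for $\rho\le4h$, and Lemma 3a) with $J=1$ for $\rho>4h$.

*Lemma 4:* For every envelope $W$, there are numbers $\epsilon_n\to0$ such that, with probability tending to one, $|G_n-G_0|\le\epsilon_nW$ on $\mathcal M\times\mathcal M$.

*Proof:* Work on the event of Lemma 1 with $1/(2s)<\zeta<1/m$. Since $h\ge cn^{-1/2s}$, we have $\delta:=(r/h)^\theta\le Cn^{-c}$. Moving an argument by $2r$ changes $W$ by a bounded factor. Every point is at distance at least $\rho/2$ from $x$ or from $z$, so

$$\int W(x,\cdot)W(\cdot,z)\,d\mu\le CW(x,z).\tag{8}$$

Fix $z$, and let $\psi=G_n(\cdot,z)$ and $U=\sup_x|\psi(x)|/W(x,z)<\infty$. Then $\psi^*,\psi^\#\le CUW(\cdot,z)$. Expanding $B_n(\psi,G_0(\cdot,x))$ gives

$$\psi(x)=G_0(x,z)-\mathcal E(\psi,G_0(\cdot,x)).\tag{9}$$

For $\|x-x'\|\le2r$, the function $\phi=G_0(\cdot,x)-G_0(\cdot,x')$ satisfies $\phi^*,\phi^\#\le C\delta W(\cdot,x)$. Subtracting (9) at $x$ and $x'$, and using (4) and (8), we obtain

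$$\psi^\#\le C\delta(1+kU)W(\cdot,z).$$

Now take $\phi=G_0(\cdot,x)$, for which $\phi^*\le CW(\cdot,x)$ and $\phi^\#\le C\delta W(\cdot,x)$. The improved bound on $\psi^\#$ gives

$$|\psi(x)-G_0(x,z)|\le C(\epsilon+k^2\delta)(1+U)W(x,z).$$

As $\epsilon+k^2\delta\to0$, this first implies $U\le C$, uniformly in $z$, and then the lemma. ∎

*Remark 1:* For a fixed labeled set and any other point $x$, Lemmas 3a) and 4 give $\lambda^{-1}F_n(x)\to-\sum_{i\le l}y_iT(x,x_i)$ in probability. LPDGL thus becomes a weighted vote whose weights are *minus the kernel of the inverse* of $\mathcal K$.

### C. Classification Risk

*Theorem 5:* Let $n\to\infty$ and $l\to\infty$.

1) If $lh^m\to\infty$, then $R_n\to R^*$.

2) If $lh^m\to\tau\in(0,\infty)$, then, with $\kappa(x)=\tau p(x)^{1-m/2s}$,
$$R_n\to\frac12-\frac12\int\eta(x)\,\mathbb E\operatorname{sgn}S_{x,\kappa(x)}[g]\,d\mu(x).$$

3) If $lh^m\to0$ and $s$ is not an integer, then, with $a=m/(m+2s)$,
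$$R_n\to\frac12-\frac{(-1)^{\lfloor s\rfloor}}{\pi a}\int\eta\,\arctan\Big(\eta\tan\frac{\pi a}2\Big)d\mu.\tag{10}$$

*Proof:* Apply Lemma 4 with $W=W_{2s}$. On its event, $|G_n|\le CW$.

1) Given $x$, the variable $F_0(x)/l$ has mean $\mathcal G\eta(x)$ and variance at most $C/(lh^m)$. Since $\mathcal K$ is injective, $\mathcal G\eta\to\eta$ in $L^2(\mu)$. Moreover, $|F_n(x)-F_0(x)|/l\le\epsilon_nl^{-1}\sum_{i\le l}W(x,x_i)$, and the right side has mean $O(\epsilon_n)$. Hence $F_n(x)/l\to\eta(x)$ in probability, and (2) gives the claim.

2) Fix a Lebesgue point $x$, and use (5) with $\ell=h_x$. Consider the sum $p(x)h_x^mF_n(x)$. By Lemmas 3c) and 4, its terms with $|u_i|\le A$ equal $y_ig(u_i)+o(1)$. The other terms are dominated by $Ch^m\sum W(x,x_i)$, summed outside this ball, which has mean $O(A^{-2s})$. Letting $n\to\infty$ and then $A\to\infty$, we see that the sum converges in law to $S_{x,\kappa(x)}[g]$.

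The set $\{g\ne0\}$ has infinite volume. For noninteger $s$, Lemma 3 with $J=2$ and (7) give

$$g(u)=c_s\sin(\pi s)|u|^{-m-2s}+O(|u|^{-m-4s}).\tag{11}$$

For integer $s$, the nonzero radial function $g$ solves $(1+(-\Delta)^s)g=0$ away from the origin and is therefore analytic there. By (S1), the limit law has no atom at zero, so $\mathbb E\operatorname{sgn}F_n(x)$ converges. Dominated convergence in (2) proves the claim.

3) Use (5) with $\ell=(lp(x))^{-1/m}$, so that $h/\ell\to0$. Split the sum $\lambda^{-1}\ell^{m+2s}F_n(x)$ into three regions.

- The ball $|u|<1/A$ contains a labeled example with probability $O(A^{-m})$.
- Outside $|u|\le A$, we use $|G_n|\le C\lambda\rho^{-m-2s}$. These terms are dominated by a sum with mean $O(A^{-2s})$.
- On $1/A\le|u|\le A$, Lemma 3a) with $J=2$, Lemma 4 and (7) give, uniformly,
$$\lambda^{-1}\ell^{m+2s}G_n(x,\exp_x(\ell u))\to\frac{c_s\sin\pi s}{c_Kp(x)^2}\,|u|^{-m-2s}.$$

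Thus the sum converges in law to a positive multiple of $(-1)^{\lfloor s\rfloor}S_{x,1}[|u|^{-m-2s}]$. Equations (6) and (2) yield (10). ∎

The function $\Phi_a$ is odd, concave on $[0,1]$, and equal to one at one. Consequently, when $\sin\pi s<0$, the limit (10) is at least $\frac12+\frac12\mathbb E\eta^2$. It equals one if $|\eta|=1$ almost everywhere.

The critical scale is sharp. If $\sin\pi s<0$, then $g$ takes both signs, by (11) and $g(0)>0$. The Poisson sum in part 2) then takes either sign with positive probability. By passing to subsequences, we conclude for $\eta\not\equiv0$ and $l\to\infty$ that

$$R_n\to R^*\quad\Longleftrightarrow\quad \frac{\alpha}{\gamma}\cdot\frac{l^{2s/m}}{n}\to\infty.\tag{12}$$

### D. Role of Curvature

For integer $s$, the leading term of (7) vanishes. We compute what replaces it for the Laplace kernel in dimension three, where $s=2$. Let $\mathrm{II}_x$ be the second fundamental form of $\mathcal M$. There is a unique decomposition

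$$\|\mathrm{II}_x(u,u)\|^2=H_x(u)+|u|^2Q_x(u),$$

in which $H_x$ is a harmonic quartic form and $Q_x$ is a quadratic form.

*Theorem 6:* Let $m=3$ and $\nu=1/2$, and suppose $H_x\not\equiv0$ for almost every $x$. If $l\to\infty$ and $l\le h^{-3(1-\varepsilon)}$ for some $\varepsilon>0$, then

$$R_n\to\frac12-\frac12\int\eta(x)\,\Phi_{3/5}\big(\eta(x)\chi_{3/5}(H_x)\big)\,d\mu(x).\tag{13}$$

*Proof:* Here $c_K=8\pi/\sigma$. Let $\mathcal K_1$ have kernel $K/c_K$ with respect to volume, and put $\mathcal A=(I-\Delta_{\mathcal M})^2$. For $z=\exp_xu$,

$$\rho^2=|u|^2-\tfrac1{12}\|\mathrm{II}_x(u,u)\|^2+O(|u|^5).$$

Since $\cosh(\rho/\sigma)$ is smooth, the singular part of $K/c_K$ is

$$-\frac{\sigma}{8\pi}\sinh\frac\rho\sigma=-\frac1{8\pi}\Big(|u|-\frac{\|\mathrm{II}_x(u,u)\|^2}{24|u|}+\frac{|u|^3}{6\sigma^2}\Big)+\text{terms of degree}\ge4.$$

By the Hadamard parametrix [18, Sec. 17.4], the singular part of the kernel of $\mathcal A^{-1}$ is $-|u|/(8\pi)$ times a smooth function of the form $1+O(|u|^2)$. By (P3), $\mathcal S=\mathcal K_1-\mathcal A^{-1}$ therefore has order $-6$. Its leading singular kernel term is

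$$\frac{H_x(u)}{192\pi|u|}+|u|\tilde Q_x(u),\tag{14}$$

for some quadratic form $\tilde Q_x$.

We have $\mathcal K_1^{-1}=\mathcal A-\mathcal K_1^{-1}\mathcal S\mathcal A$. The last operator has order two, and its principal symbol is $|\xi|^8$ times that of $\mathcal S$. Its leading kernel term is thus obtained by applying $\Delta_u^4$ to (14). For a harmonic form $H$ of degree $j$ on $\mathbb R^3$,

$$\Delta(H|u|^t)=t(t+2j+1)H|u|^{t-2}\qquad(u\ne0).$$

The second term of (14) has components with $(j,t)=(2,1)$ and $(0,3)$, and four applications annihilate both. For $(j,t)=(4,-1)$, four applications produce the factor $8\cdot18\cdot20\cdot14=40320$. The differential operator $\mathcal A$ has no off-diagonal kernel, so

$$-T(x,\exp_xu)=\frac{210}{\pi c_Kp(x)^2}\,\frac{H_x(u)}{|u|^9}+O(|u|^{-4}).\tag{15}$$

Moreover, each $T^j$ is a differential operator plus an element of $\Psi^{4j-2}$. By (P2) and Lemma 3, $W=h^2W_2+W_{4J}$ is an envelope for every $J\ge2$. Also, for $\rho\ge h$,

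$$|G_0+\lambda T|\le C\lambda^2\rho^{-9}+CW_{4J}.$$

Let $\ell=(lp(x))^{-1/3}\ge ch^{1-\varepsilon}$, and choose $J$ with $\varepsilon(4J-2)>2$. For fixed $A$ and $\rho\ge\ell/A$, we then have $W_{4J}=o(\lambda\rho^{-5})$. Lemma 4 gives $G_n=-\lambda T+o(\lambda\rho^{-5})$ uniformly in this range.

Split $\lambda^{-1}\ell^5F_n(x)$ into the three regions used for Theorem 5. The outer region is now dominated by a sum with mean $O(A^{-2})$. By (15), the whole sum converges in law to a positive multiple of $S_{x,1}[H_x|u|^{-9}]$. This weight has degree $-5$, so (6) applies with $a=3/5$. ∎

A nonzero harmonic quartic takes both signs, so $|\chi_{3/5}(H_x)|<1$. Even for noise-free labels, the limit (13) lies strictly between zero and one.

## IV. Induction With the RBF Kernel

The eigenvalues of the RBF kernel decay faster than exponentially. On a sphere, $\mathcal G$ is therefore close to a projection onto polynomials, and the vote of a label oscillates with its distance from the test point.

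*Theorem 7:* Let $\mathcal M$ be the unit sphere $S^m$ with $m\ge2$, and let $K=\exp(-\rho^2/2\sigma^2)$. Let $\alpha$ be fixed, let $l\to\infty$, and put $l_*=(\log n/\log\log n)^m$. For every smooth positive $p$ and every $\eta$,

$$R_n\to R^*\ \text{ if }\ l/l_*\to\infty,\qquad R_n\to\tfrac12\ \text{ if }\ l/l_*\to0.$$

*Proof:* With respect to volume, $K$ acts on spherical harmonics of degree $j$ with eigenvalue $e_j=C\,I_{j+(m-1)/2}(\sigma^{-2})$, where $I$ is the modified Bessel function [21]. These eigenvalues decrease, and $e_{j+1}/e_j\sim1/(2\sigma^2j)$. Define $N$ by

$$\sqrt{e_Ne_{N+1}}<\lambda\le\sqrt{e_{N-1}e_N}.$$

Then $N^m\sim l_*$, and

$$\lambda/e_{N-1}\le CN^{-1/2},\qquad e_{N+i}/\lambda\le C2^{-i}N^{-1/2}\quad(i\ge1).\tag{16}$$

*Step 1 (Sampling):* Write $\|f\|_B^2=B_0(f,f)$, and let $f^{(j)}$ be the component of $f$ of degree $j$. Then $\|f\|_B^2\ge c\sum_j(1+\lambda/e_j)\|f^{(j)}\|_2^2$. Spherical harmonics satisfy $\|f^{(j)}\|_\infty\le C(j+1)^{(m-1)/2}\|f^{(j)}\|_2$ and $\|\nabla f^{(j)}\|_\infty\le j\|f^{(j)}\|_\infty$. The Cauchy–Schwarz inequality and (16) give

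$$\|f\|_\infty\le CN^{m/2}\|f\|_B,\qquad\|\nabla f\|_\infty\le CN^{1+m/2}\|f\|_B.$$

In particular, $\|G_0(x,\cdot)\|_2^2\le G_0(x,x)\le CN^m$.

These bounds give $f^\#\le Cn^{-c}\|f\|_B$, and we always have $f^*\le|f|+f^\#$. Hence (4) yields $|\mathcal E(f,\phi)|\le\epsilon'\|f\|_B\|\phi\|_B$ with $\epsilon'=C(l/n+n^{-c})$. Since $B_0(F_n-F_0,\phi)=-\mathcal E(F_n,\phi)$, we get $\|F_n-F_0\|_B\le2\epsilon'\|F_0\|_B$. Also,

$$\mathbb E\|F_0\|_B^2=\sum_{i,j\le l}\mathbb E\,y_iy_jG_0(x_i,x_j)\le l^2+ClN^m.$$

It follows that

$$\|F_n-F_0\|_2=O_P\big(\epsilon'(l+\sqrt{lN^m})\big).\tag{17}$$

If $l/N^m\to\infty$, this is $o_P(l)$. Given $x$, the variable $F_0(x)/l$ has variance at most $CN^m/l$ and mean $\mathcal G\eta(x)$, and $\mathcal G\eta\to\eta$ in $L^2(\mu)$. This proves the first assertion.

From now on, $l/N^m\to0$, so (17) is $o_P(1)$. Put

$$\ell=(lp(x))^{-1/m},\qquad\Lambda=N^{(m-1)/2}\ell^{-(m+1)/2}.$$

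Then $N\ell\to\infty$ and $l/\Lambda\le C(N\ell)^{-(m-1)/2}\to0$. The conditional mean $l\mathcal G\eta(x)$ of $F_0(x)$ is therefore $o_P(\Lambda)$. By (2), it suffices to show that, at each Lebesgue point $x$, the centered variable $F_0(x)/\Lambda$ converges to a symmetric law without atoms.

*Step 2 (Freezing the Density):* Let $\bar G$ be the representer of evaluation at $x$ for the form $B_0$ with $p$ replaced by the constant $p(x)$. Let $\Pi_j$ be the projection kernel onto degrees at most $j$, and let $w_j=p(x)e_j/(p(x)e_j+\lambda)$. Summation by parts gives

$$p(x)\bar G=\sum_{j\ge0}(w_j-w_{j+1})\Pi_j(x,\cdot).$$

The coefficients are nonnegative. By (16), those with $j=N-1,N$ sum to $1-o(1)$. The others sum to $o(1)$, even after multiplication by $((j+1)/N)^{(m-1)/2}$.

At geodesic distance $t$, the kernel $\Pi_j$ is a multiple of the Jacobi polynomial $P_j^{(m/2,\,m/2-1)}(\cos t)$, with a factor asymptotic to $cj^{m/2}$ [22, (4.5.3)]. The bound and the uniform Darboux formula in [22, Thms. 7.32.2 and 8.21.13] give

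$$|\Pi_j|\le C(j+1)^{(m-1)/2}\,t^{-(m+1)/2}(\pi-t)^{-(m-1)/2},\tag{18}$$

$$\Pi_j=c\,j^{(m-1)/2}\,t^{-(m+1)/2}\Big[\cos\Big(jt-\frac{(m+1)\pi}4\Big)+o(1)\Big],\tag{19}$$

the latter as $t\to0$ with $jt\to\infty$. By the estimates on the coefficients, $p(x)\bar G$ satisfies (18) and (19) with $j=N$.

For every $\phi\in\mathcal H$,

$$B_0(G_0(x,\cdot)-\bar G,\phi)=\int(p(x)-p)\,\bar G\phi\,d\mathrm{vol}.$$

Since $p$ is Lipschitz, (18) gives $\|G_0(x,\cdot)-\bar G\|_2^2\le C\|t\bar G\|_2^2\le CN^{m-1}$. Replacing $G_0(x,\cdot)$ by $\bar G$ thus changes the centered sum by a variable of variance at most $ClN^{m-1}\le C\ell\Lambda^2$, which is negligible.

*Step 3 (Random Phases):* Split the centered sum $\Lambda^{-1}\sum_{i\le l}y_i\bar G(x_i)$ at $t=A\ell$. By (18), the outer part has variance $O(1/A)$. In the inner part, (19) gives

$$\Lambda^{-1}\bar G(\exp_x\ell u)=\frac{c}{p(x)}|u|^{-(m+1)/2}\Big[\cos\Big(N\ell|u|-\frac{(m+1)\pi}4\Big)+o(1)\Big].$$

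The left side is dominated by $C|u|^{-(m+1)/2}$, which is locally integrable because $m\ge2$. Also, $\eta(\exp_x\ell u)\to\eta(x)$ in measure. The Riemann–Lebesgue lemma shows that the mean of the inner part tends to zero.

The same lemma and (5) show that the phases $N\ell|u_i|$ modulo $2\pi$ become independent and uniform, independently of the marked points. The inner part therefore converges in law to a multiple of

$$\sum_{|u_i|\le A}Y_i|u_i|^{-(m+1)/2}\cos\vartheta_i,$$

where the $\vartheta_i$ are independent and uniform. As $A\to\infty$, this sum converges to a symmetric infinitely divisible variable with infinite Lévy measure. Fact (S1) completes the proof. ∎

## V. Related Work

Nadler *et al.* [3] showed that Laplacian regularization with few labels degenerates to an almost constant function. Calder *et al.* [4] quantified the label rates that prevent this. Stronger smoothness penalties are a standard cure [5]. Closest to (1) is the kernel method of Cabannes *et al.* [6], which estimates a quadratic form from all examples and a linear term from the labeled ones. They prove consistency under suitable regularization, and our two consistency statements are of this familiar kind. The same structure occurs in least-squares density-ratio estimation [7]. The new results here are the exact risks at and below the critical scale. They show that an RKHS penalty can replace an uninformative limit by a reversed one.

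Harm from unlabeled data has been studied for semisupervised support vector machines [8] and linear least squares [9]. Performance below chance, called antilearning, was analyzed in [10] for special symmetric configurations. We know of no earlier result that gives a published SSL method a limiting error of one for every smooth positive density and every noise-free labeling, together with the number of labels at which this stops.

Several ingredients are borrowed. Equivalent kernels go back to Silverman [11], and Sollich and Williams [12] described their oscillation for the RBF kernel. Lemma 4 adapts Nychka's envelope argument for splines [13] to polynomial tails and random graphs. Lemma 3 uses the standard parametrix construction for a resolvent. The sign in (7) is the one by which Abatangelo *et al.* [14] disproved maximum principles for $(-\Delta)^s$ with $\lfloor s\rfloor$ odd. Up to that sign, the limit in Theorem 5, part 3), is a vote with the inverse-distance weights of Shepard [15].

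## VI. Examples

We first show that the reversal is caused by the local smoothness term. In the following setting, the cluster and manifold assumptions hold exactly.

*Corollary 8:* Let $\eta$ be constant and equal to $\pm1$ on each component of $\mathcal M$. Take a Matérn kernel with $\sin\pi s<0$, fix $\alpha$, and let $l\to\infty$ with $l=o(n^{m/2s})$. Then $R_n\to1$ for every fixed $\gamma>0$, whereas $R_n\to0$ for $\gamma=0$.

*Proof:* The first claim is (10). For $\gamma=0$, the edge-length bound of Lemma 1 still holds. With probability tending to one, no edge joins two components. The function $\eta=\mathcal K(T\eta)$ belongs to $\mathcal H$, and its objective value is then $\alpha\|\eta\|_{\mathcal H}^2$. Hence

$$\|f_n\|_{\mathcal H}\le\|\eta\|_{\mathcal H},\qquad\frac1l\sum_{i\le l}(f_n(x_i)-y_i)^2\le\frac{\alpha\|\eta\|_{\mathcal H}^2}{l}.$$

A ball of $\mathcal H$ is relatively compact in $C(\mathcal M)$. The uniform law of large numbers gives $\|f_n-\eta\|_2\to0$ in probability. ∎

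A concrete instance consists of two disjoint spheres in $\mathbb R^3$, one for each class, with the Laplace kernel, $\alpha=\beta=\gamma=1$, $k=10$ and $l=\lfloor\sqrt n\rfloor$. LapRLS classifies almost every test point correctly, and LPDGL classifies almost every test point incorrectly.

Theorem 6 applies, for example, to $S^1\times S^2\subset\mathbb R^5$. There $\|\mathrm{II}(u,u)\|^2=u_1^4+(u_2^2+u_3^2)^2$, which is not divisible by $|u|^2$. Table I collects further consequences of the theorems.

**TABLE I.** Limiting error for noise-free labels and fixed parameters, with $l\to\infty$. Above the critical scale, the limit is zero in every row.

| Kernel | Dimension $m$ | Critical scale of $l$ | Error below that scale |
|---|---|---|---|
| Laplace | $2,6,10,\dots$ | $n^{m/(m+1)}$ | $1$ |
| Laplace | $4,8,12,\dots$ | $n^{m/(m+1)}$ | $0$ |
| Laplace | $3$ | $n^{3/4}$ | (13), under the conditions of Theorem 6 |
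| Matérn, $\nu=5/2$ | $2$ | $n^{2/7}$ | $1$ |
| RBF, on spheres | $\ge2$ | $(\log n/\log\log n)^m$ | $1/2$ |

## VII. Conclusion

Each unlabeled example acts in the local smoothness term almost as an observation of the value zero. As these observations accumulate, the equivalent kernel of LPDGL narrows. Once it is narrower than the spacing of the labels, its tail decides the class. Depending on the kernel and the manifold, that tail gives the right vote, the opposite vote, a vote set by curvature, or a random one. Consistency is recovered by scaling $\alpha/\gamma$ with the sample size, and (12) is the exact requirement in the reversing case.

Three cases are not settled here. The first is the subcritical limit for integer $s$ outside Theorem 6. The second is the RBF kernel on manifolds other than spheres. The third is the regime in which $\beta$ or $k$ grows fast enough for the pairwise term to compete with the local smoothness term.
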